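# Well-Linked Decompositions of Planar and Minor-Free Graphs with Constant Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study well-linked decompositions of undirected edge-capacitated graphs. Given node weights, we may cut edges whose total capacity is at most the total weight. Each resulting cluster must then fractionally route every demand bounded by its weights. The congestion this requires is the *loss*. The loss can be logarithmic in general graphs, and Chekuri, Khanna and Shepherd (STOC 2006) expected it to be unbounded in planar graphs as well.

We show that the loss is $O(1)$ in planar graphs and in every class that excludes a fixed minor. For $K_{s,t}$-minor-free graphs with $s\le t$ it is $O(3^s\log^2 t)$, even when the cut edges are added to the weights. The worst-case loss in this class is $\Omega(s+\log t)$.

The dependence on the minor improves exponentially if the clusters may share the capacity of the whole graph. The loss in $K_h$-minor-free graphs is then $O(\log h\log\log h)$, while every graph with a $K_h$ minor has capacities and weights that force $\Omega(\log h)$. This gives an $O(\epsilon^{-1}\log h\log\log h)$ approximation with congestion $1+\epsilon$ for the cardinality all-or-nothing flow problem in $K_h$-minor-free graphs.

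**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory.

**Keywords:** Well-linked Decomposition, Expander Decomposition, Graph Minors, Multicommodity Flow.

## 1. INTRODUCTION

### 1.1 Well-Linked Weights and Decompositions

This paper concerns the problem of cutting a network into well-connected clusters. The input is an undirected $n$-node graph $G=(V,E)$ with edge capacities $c$, and a *weighting* $\pi:V\to\mathbb R_{\ge0}$. A *demand* assigns nonnegative amounts to pairs of nodes. It *respects* $\pi$ if the amounts at each node $v$ sum to at most $\pi(v)$.

We say that $\pi$ is *$\alpha$-linked* if every demand respecting it has a fractional routing with congestion at most $1/\alpha$. It is *$\alpha$-cut-linked* if every bipartition $(A,B)$ of the nodes is crossed by capacity at least $\alpha\min\{\pi(A),\pi(B)\}$. The first property implies the second.

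The *cost* of a partition of $V$ is the total capacity of the edges joining different parts. A *decomposition* is a partition of cost at most $\pi(V)$, and its parts are *clusters*. It has *loss* $\rho$ if, for every cluster $S$, the restriction of $\pi$ to $S$ is $(1/\rho)$-linked in $G[S]$. Scaling $\pi$ gives the whole trade-off between cost and linkedness.

When $\pi$ is proportional to degree, this is an expander decomposition. When $\pi$ records the flow sent by the terminals of a routing instance, it is the well-linked decomposition of Chekuri, Khanna and Shepherd [8]. That decomposition underlies the polylogarithmic approximations for disjoint paths with constant congestion [7, 11].

Recursively removing sparse cuts gives loss $O(\log n)$ for cut-linkedness. For linkedness it gives $O(\beta\log n)$, where $\beta$ is the flow-cut gap for product demands [8]. The loss is therefore $O(\log^2n)$ in general, and $O(\log h\log n)$ in $K_h$-minor-free graphs [12, 17]. Bansal, Jambulapati and Saranurak [3] recently reduced the general bound to $\log^{1+o(1)}n$. Anand [1] obtained $O(\log n\log\log n)$ for degree weights in unweighted graphs. Hypercubes require $\Omega(\log n)$ [3, 9].

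### 1.2 Planar and Minor-Free Graphs

Chekuri, Khanna and Shepherd [9] asked whether the loss must grow with $n$ in planar graphs. They constructed *recursively divisible* planar graphs, on which a sequence of sparse cuts destroys almost all the flow. They took these as a sign that no decomposition has constant loss, and built their constant-factor algorithm for planar edge-disjoint paths on a different structure. The later constant-factor results [10, 22] also avoid decomposing into well-linked instances.

We show that constant loss is attainable. For $v\in S$, let $b_S(v)$ be the capacity of the edges from $v$ to $V\setminus S$.

**THEOREM 1.1.** *Let $1\le s\le t$ and $t\ge2$, and let $G$ have no $K_{s,t}$ minor. For every weighting $\pi$, one can find in expected polynomial time a decomposition such that $\pi+b_S$ is $\alpha$-linked in $G[S]$ for every cluster $S$, where*
$$1/\alpha=O(3^s\log^2t).$$
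*With cut-linkedness in place of linkedness, such a decomposition exists with $1/\alpha=O(3^s\log t)$.*

Planar graphs exclude $K_{3,3}$, so their loss is $O(1)$. Graphs of Euler genus $g\ge2$ exclude $K_{3,2g+3}$ and have loss $O(\log^2g)$. Graphs with no $K_h$ minor exclude $K_{h,h}$ and have loss $2^{O(h)}$. The term $b_S$ makes the clusters *boundary-linked* [13, 20], so they can also carry traffic between their boundary edges.

The question in [9] is phrased in terms of $\gamma_f(G)$ and $\gamma_c(G)$. These are the worst-case fractions of the multicommodity flow optimum that can be retained as terminal weight that is flow-linked, respectively cut-linked, in node-disjoint subgraphs. The belief stated there is that $\gamma_c=o(1)$ for some planar graphs.

**COROLLARY 1.2.** *Under the assumptions of Theorem 1.1, both $\gamma_f(G)$ and $\gamma_c(G)$ are $\Omega(3^{-s}/\log^2t)$. In planar graphs they are $\Omega(1)$.*

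As noted in [9], the grid routing of [7] gives an $O(1/\gamma_c)$ approximation with congestion 2 for planar edge-disjoint paths. The well-linked framework therefore suffices for the constant-factor theorem of [9], and for its congestion 2 form due to Séguin-Charbonneau and Shepherd [22].

The logarithmic dependence on $t$ does not extend to $s$.

**THEOREM 1.3.** *For every $d\ge11$ there is a graph $G_d$ of treewidth at most $d$, and a weighting, for which every decomposition has loss at least $d/11$, even for cut-linkedness. Moreover $\gamma_c(G_d)=O(1/d)$.*

The graph $G_d$ excludes both $K_{d+1,d+1}$ and $K_{d+2}$. Its obstruction is that many clusters need the same nodes. Fractional routing does not require exclusive use of a node, which suggests a weaker notion. A decomposition has *shared loss* $\rho$ if every demand that respects $\pi$, and has no pair split between clusters, is routable in $G$ with congestion $\rho$. All clusters thus route simultaneously within one copy of the capacities.

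**THEOREM 1.4.** *Let $h\ge4$.*

1. *If $G$ has no $K_h$ minor, then for every $\pi$ a decomposition with shared loss $O(\log h\log\log h)$ can be found in expected polynomial time.*
2. *If $G$ has a $K_h$ minor, then for some nonnegative capacities and some $\pi$, every decomposition has shared loss $\Omega(\log h)$.*

For every graph, then, the order $h$ of its largest clique minor determines its worst-case shared loss to within a factor $O(\log\log h)$. Applied to $K_t$, part 2 combines with Theorem 1.3 to give the lower bound $\Omega(s+\log t)$ on the loss in Theorem 1.1.

In the *all-or-nothing flow* problem (ANF) [6], capacities are integers and we are given node pairs. We seek the largest number of pairs that can each send one unit of splittable flow simultaneously.

**THEOREM 1.5.** *Let $h\ge4$ and $0<\epsilon\le1$. For ANF in a $K_h$-minor-free graph, one can route $\Omega(\epsilon\,\mathrm{OPT}/(\log h\log\log h))$ pairs with congestion $1+\epsilon$ in expected polynomial time. Here OPT is the value of the multicommodity flow relaxation.*

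Without congestion, [8] and [12] give an $O(\log h\log n)$ approximation, and planar graphs admit a constant [15]. For every constant congestion, ANF is hard to approximate within some power of $\log n$ unless NP has randomized quasi-polynomial algorithms [2]. Since an $n$-node graph excludes $K_{n+1}$, some power of $\log h$ is needed under that assumption.

### 1.3 Outline

**Disjoint Clusters:** It is enough to find one linked set whose boundary is small relative to its weight, remove it, and repeat. To find it, we cut along sparse cuts only until the pieces have shrunk by a factor $O(t)$. If no suitable piece appears, we have $t$ disjoint connected sets with small boundary.

We then descend into a minimal set $A$ with small boundary and connected complement $O$. Minimality forces every subset with small boundary inside $A$ to have an edge to $O$. After $s$ descents, another failure would give $t$ connected sets adjacent to all $s$ complements, which is a $K_{s,t}$ minor. Minimal sets with short boundary come from the contour lemma of [9]. Building a bipartite minor from nested rounds is the idea of Klein, Plotkin and Rao [17], who apply it to distances.

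**Shared Capacity:** The usual analysis charges each cut to the entropy of a random node of the current cluster. That entropy can start at $\ln n$. We first connect the nodes to *hubs* with constant congestion, so that each region of a cheap initial partition sees only $\mathrm{poly}(h)$ hubs at a time. We then charge cuts to the entropy of a random node's hub, which starts at $O(\log h)$. The main lemma says that a cluster is either linked with the help of its hubs, or has a partition whose cost is paid for by the information it reveals about them.

**Other Related Work:** For degree weights and a fixed excluded minor, Chang [5] obtains conductance $\Omega(\epsilon/(\log(1/\epsilon)+\log\Delta))$ while cutting an $\epsilon$ fraction of the edges, where $\Delta$ is the maximum degree. He removes the dependence on $\Delta$ by letting clusters overlap. We allow arbitrary weights, whose total may be far smaller than the total capacity.

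Several of our steps adapt known techniques. Lemma 3.1 truncates the standard boundary-linked recursion [13, 20]. The accounting in Section 3.3 resembles Klein's strip decomposition [16]. Lemma 4.1 uses Räcke's duality between lengths and congestion [21], and lengths are paired with neighborhood covers in [14]. Charging a multiway cut to the logarithmic shrinkage of its parts is the approach of [3]. We also use exponential clocks [4, 19] and a halving argument in the manner of Seymour [23]. For $h=n+1$, Theorem 1.4 does not improve on the bound of [1]. Its contribution is to replace $n$ by $h$.

## 2. PRELIMINARIES

**Notation:** We write $c(A,B)$ for the capacity between disjoint node sets. Edges of capacity zero are deleted. A set is *connected* if it induces a connected subgraph. We ignore the routine rounding of exponentials and logarithms in our algorithms.

**Covers and Random Partitions:** We use Theorems 2 and 5 of Conroy and Filtser [12] in the following form. Diameters are measured in the whole graph.

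**THEOREM 2.1 ([12]).** *Let $G$ be $K_h$-minor-free, with nonnegative edge lengths $\ell$. The following can be constructed in expected polynomial time.*

(a) *A family of sets of diameter at most 9 such that every ball of radius 1 lies in one of them, and every node lies in at most $q=O(h^4)$ of them.*

(b) *For any $\Delta>0$, a random partition into sets of diameter at most $\Delta$ that cuts each edge $e$ with probability $O(\log h)\,\ell(e)/\Delta$.*

**Flows and Metrics:** The next lemma is the case distinction of Leighton and Rao [18].

**LEMMA 2.2.** *Consider any network with node set $U$, a weighting $\pi$ of total $W>0$, and a number $L>0$. In polynomial time one can do one of the following:*

(i) *certify that $\pi$ is $(1/L)$-linked;*

(ii) *find $Y$ with $0<\pi(Y)\le W/2$ and $c(Y,U\setminus Y)\le4\pi(Y)/L$;*

(iii) *find a pseudometric $d$ on $U$ with $\sum_ec(e)d(e)\le4W/L$, in which every ball of radius 1 has weight less than $W/2$.*

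PROOF. Test whether $\pi(u)\pi(v)/W$ can be routed for all ordered pairs $(u,v)$ simultaneously with congestion $L$. If so, any demand respecting $\pi$ can be routed through an intermediate node drawn from $\pi/W$, and (i) holds.

Otherwise let $v,v'$ be independent with law $\pi/W$. Duality gives a pseudometric with $\mathbb E\,d(v,v')=4$ and $\sum_e c(e)d(e)<4W/L$. If (iii) fails, the unit ball around some $z$ has weight at least $W/2$. For $\tau\ge1$ put $Y_\tau=\{x:d(x,z)>\tau\}$. Then $\int_1^\infty\pi(Y_\tau)\,d\tau\ge W(\mathbb E\,d(v,z)-1)\ge W$, while $\int_1^\infty c(Y_\tau,U\setminus Y_\tau)\,d\tau<4W/L$. So some $Y_\tau$ satisfies (ii). □

**COROLLARY 2.3.** *There is $\beta=O(\log h)$ with the following property. Given a $K_h$-minor-free graph, $\pi$ and $\alpha$, one can in expected polynomial time either certify that $\pi$ is $\alpha$-linked, or find a bipartition with $0<\pi(A)\le\pi(B)$ and $c(A,B)\le\beta\alpha\,\pi(A)$.*

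PROOF. Apply Lemma 2.2 with $L=1/\alpha$. In case (iii), apply Theorem 2.1(b) with $\ell(e)=d(e)$ and $\Delta=1$, repeating until the cost is $O(\alpha W\log h)$. Every part has weight less than $W/2$, and by averaging one of them serves as $A$. □

**The Flow Relaxation:** Given pairs $u_iv_i$, the relaxation sends $x_i\in[0,1]$ units for each pair within the capacities and maximizes $\sum_ix_i$. For an optimal solution put
$$\pi_x(v)=\tfrac14\sum_{i:\,v\in\{u_i,v_i\}}x_i ,$$
so that $\pi_x(V)=\mathrm{OPT}/2$. Call a pair *internal* if both its ends lie in one cluster. The flow of every other pair crosses the partition. Hence any decomposition for $\pi_x$ satisfies
$$\sum_{i\text{ internal}}x_i\ \ge\ \mathrm{OPT}/2. \tag{1}$$

**Entropy:** Entropy $H$ and mutual information $I$ use natural logarithms. We need two standard facts. First, entropy is at most cross-entropy. Second, if an event has probability $p$ under the joint law of $(X,Y)$ and $p'$ under the product of the marginals, then $I(X;Y)\ge(\sqrt p-\sqrt{p'})^2$.

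## 3. THE DECOMPOSITION INTO DISJOINT CLUSTERS

In the three lemmas of this section, $G$ is connected and $K_{s,t}$-minor-free, and $w$ is a weighting with $w(V)>0$. Since $G$ has no $K_{2t}$ minor, Corollary 2.3 applies to its subgraphs with $\beta=O(\log t)$. Set
$$\psi_i=\frac{3^{-i}}2,\qquad \lambda=\frac1{\log_{3/2}(16t)},\qquad \eta=\frac{\lambda\psi_s}{64},\qquad \alpha=\frac\eta\beta .$$

For $Y\subseteq X\subseteq V$, we call $Y$ *$\psi$-short in $X$* if $w(Y)>0$ and $c(Y,X\setminus Y)\le\psi\,w(Y)$. Both sides of this inequality add up over the components of $G[Y]$. So a $\psi$-short set has a $\psi$-short component. We call $Y$ *finished* if $w+b_Y$ is $\alpha$-linked in $G[Y]$.

### 3.1 Cutting to a Bounded Depth

**LEMMA 3.1.** *Let $X$ be $1$-short in $V$. In expected polynomial time one can find either a finished set that is $\psi_s$-short in $X$, or $t$ disjoint connected sets that are each $\psi_s$-short in $X$.*

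PROOF. The *volume* of $Y$ is $\mathrm{vol}(Y)=w(Y)+c(Y,V\setminus Y)$. Put $m=w(X)/(8t)$, so that $\mathrm{vol}(X)\le2w(X)=16tm$.

Start with the single piece $X$. While some piece $Y$ has volume greater than $2m$ and has not been certified finished, apply Corollary 2.3 to $G[Y]$ and $w+b_Y$. Either $Y$ is certified, or we split it into two sides with $(w+b_Y)$-weights $0<a\le b$, joined by capacity $e\le\eta a$. The new volumes are
$$a+e\le\tfrac23(a+b)\qquad\text{and}\qquad b+e\le a+b .$$
In particular no volume exceeds $16tm$.

Let $g(x)=1+\lambda\max\{0,\log_{3/2}(x/m)\}$. This lies in $[1,2]$ for every volume that occurs. The potential $\sum_Y\mathrm{vol}(Y)\,g(\mathrm{vol}(Y))$ starts at no more than $4w(X)$. At a split we have $a+b>2m$, and hence $g(a+e)\le g(a+b)-\lambda$. The potential therefore falls by at least
$$\lambda a-4e\ \ge\ \lambda a/2\ \ge\ 32e/\psi_s .$$

The total capacity cut is thus at most $\psi_sw(X)/8$, and the final pieces satisfy $\sum_Yc(Y,X\setminus Y)\le\psi_sw(X)/4$. It follows that the pieces that are $\psi_s$-short in $X$ have total weight at least $3w(X)/4$.

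If one of these was certified finished, return it. Otherwise each has weight at most $2m=w(X)/(4t)$, so there are at least $t$ of them. Return a short component from each of $t$ such pieces. □

### 3.2 Descending to a Minimal Short Set

**LEMMA 3.2.** *Let $X$ be connected, and suppose we are given a proper subset that is $\psi$-short in $X$. In polynomial time one can partition $X$ into nonempty connected sets $A$ and $O$, with $w(A)>0$, such that every set that is $\psi$-short in $A$*

- *has an edge to $O$, and*
- *is $3\psi$-short in $X$.*

PROOF. Let $Y$ be $\psi$-short in $X$, and let $O$ be a component of $G[X\setminus Y]$. Then $A=X\setminus O$ is also $\psi$-short in $X$, because it contains $Y$ and every edge from $O$ to $A$ ends in $Y$. Start with such a pair $(A,O)$, obtained from the given subset.

Let $Z$ be the set of nodes of $A$ with a neighbor in $O$. It is nonempty because $X$ is connected. Suppose some $Y\subseteq A$ is $\psi$-short in $X$ and omits a node $z\in Z$. Replace $O$ by the component of $G[X\setminus Y]$ that contains it, and update $A$ and $Z$. The new $A$ is again $\psi$-short in $X$, and it has lost $z$.

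To search for $Y$, try each $z\in Z$ and each $u\in A\setminus\{z\}$ with $w(u)>0$. Minimize $c(Y,X\setminus Y)-\psi w(Y)$ subject to $u\in Y\subseteq A\setminus\{z\}$, which is a minimum cut problem. After fewer than $n$ replacements we reach the following state:
$$\text{every }Y\subseteq A\text{ that is }\psi\text{-short in }X\text{ contains }Z. \tag{2}$$

Some component of $G[A]$ is $\psi$-short in $X$, and so contains $Z$. Every component meets $Z$, since $X$ is connected. Hence $A$ is connected.

Now let $Y$ be $\psi$-short in $A$. If $Y$ had no edge to $O$, it would be $\psi$-short in $X$ and disjoint from $Z$, contrary to (2). So $Y$ meets $Z$. By (2) again, $A\setminus Y$ is not $\psi$-short in $X$. Whether or not its weight is zero, this gives
$$c(A\setminus Y,O)+c(A\setminus Y,Y)\ \ge\ \psi\,w(A\setminus Y).$$
Subtracting from $c(A,O)\le\psi w(A)$ yields
$$c(Y,O)\ \le\ \psi w(Y)+c(Y,A\setminus Y)\ \le\ 2\psi w(Y).$$
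Therefore $c(Y,X\setminus Y)\le3\psi w(Y)$. □

### 3.3 Finding and Removing Clusters

**LEMMA 3.3.** *In expected polynomial time one can find a finished set that is $\frac12$-short in $V$.*

PROOF. We build connected sets $V=X_0\supset X_1\supset\cdots$ of positive weight, with each $O_i=X_{i-1}\setminus X_i$ connected. At stage $j\le s$ we maintain:

(∗) Every set that is $\psi_j$-short in $X_j$ is $\frac12$-short in $V$ and has an edge to each of $O_1,\dots,O_j$.

This holds for $j=0$. At stage $j$, the set $X_j$ is $\psi_j$-short in itself. By (∗) it is $\frac12$-short in $V$, so Lemma 3.1 applies to it. If the lemma returns a finished set, we are done by (∗), since $\psi_s\le\psi_j$.

Otherwise it returns $t$ disjoint connected subsets of $X_j$, each adjacent to all of $O_1,\dots,O_j$. For $j=s$ these sets and the $O_i$ would form a $K_{s,t}$ minor, so $j<s$. Since $t\ge2$, any one of the returned sets is a proper subset of $X_j$, and it is $\psi_{j+1}$-short in $X_j$. Apply Lemma 3.2 with $\psi=\psi_{j+1}$ to obtain $X_{j+1}=A$ and $O_{j+1}=O$. As $3\psi_{j+1}=\psi_j$, property (∗) holds at stage $j+1$. □

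PROOF OF THEOREM 1.1. Maintain the set $R$ of unassigned nodes, initially $V$, with weights $w(v)=\pi(v)+c(\{v\},V\setminus R)$. Take a component of $G[R]$. If it has weight zero, let $S$ be the whole component. Otherwise apply Lemma 3.3 to the component to obtain $S$. Make $S$ a cluster, remove it from $R$, and repeat.

The weighting that is $\alpha$-linked in $G[S]$ is $w(v)+c(\{v\},R\setminus S)$. This equals $\pi(v)+b_S(v)$ in the original graph.

Let $C$ be the final cost. Each cut edge is counted once in the sum of the terms $c(S,R\setminus S)$. It also contributes once to a weight $w(S)$, at the end that is removed later. Hence
$$C=\sum_Sc(S,R\setminus S)\le\tfrac12\sum_Sw(S)=\tfrac12(\pi(V)+C),$$
and $C\le\pi(V)$. By the choice of parameters, $1/\alpha=O(3^s\beta\log t)$.

For cut-linkedness, the alternative in Corollary 2.3 holds with $\beta=1$ by definition, if running time is ignored. The same proof then gives the second statement. □

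PROOF OF COROLLARY 1.2. Apply Theorem 1.1 to $\pi_x$. Give weight $\alpha x_i/4$ to each end of every internal pair $i$. These weights are 1-linked, and hence 1-cut-linked, within each cluster. By (1) their total is at least $\alpha\,\mathrm{OPT}/4$. □

## 4. THE DECOMPOSITION WITH SHARED CAPACITY

Let $G$ be $K_h$-minor-free and $\pi(V)>0$. With $q$ as in Theorem 2.1, set
$$J=\lceil\log_2(4\ln(q+1))\rceil=O(\log\log h),\qquad L=2^{22}J,\qquad \mu=4/L .$$
We construct a partition of cost $O(\log h)\,\pi(V)$ such that every $\pi$-respecting demand within its parts is routable with congestion $11L$. Applying the construction to $\pi$ divided by a suitable $O(\log h)$ proves part 1 of Theorem 1.4.

### 4.1 Connecting Nodes to Hubs

A *layer* consists of three things:

- edge lengths $\ell\ge0$ with $\sum_ec(e)\ell(e)\le\pi(V)$;
- a map $r:V\to V$ that takes at most $q$ values on each $\ell$-ball of radius 1;
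- a path $P_v$ from $v$ to $r(v)$ for every node $v$.

Its *load* on an edge $e$ is $\sum_{v:\,e\in P_v}\pi(v)$.

**LEMMA 4.1.** *In expected polynomial time one can find a probability distribution $(p_j)$ on polynomially many layers whose expected load on each edge $e$ is at most $10c(e)$.*

PROOF. Given any $\ell\ge0$ with $\sum_e c(e)\ell(e)\le\pi(V)$, take the cover of Theorem 2.1(a) and fix a representative node in each of its sets. For each $v$ choose a set $C_v$ containing the unit ball around $v$, and let $r(v)$ be its representative. If $v$ is within distance 1 of $z$, then $z\in C_v$. So $r$ takes at most $q$ values on the unit ball around $z$. Taking the $P_v$ to be shortest paths gives a layer with $\sum_e\mathrm{load}(e)\ell(e)\le9\pi(V)$.

Thus no such $\ell$ satisfies $\sum_e\mathrm{load}(e)\ell(e)\ge10\pi(V)$ for all layers. There are finitely many load vectors, and our construction is a separation oracle for this linear system. The ellipsoid method finds polynomially many layers that already make it infeasible.

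By the minimax theorem, some distribution on these layers has $\sum_e\mathbb E[\mathrm{load}(e)]\,\ell(e)\le10\pi(V)$ for every such $\ell$. It can be found by linear programming. Concentrating $\ell$ on a single edge proves the lemma. □

Write $\ell_j$, $d_j$, $r_j$ and $P_{j,v}$ for the lengths, distances, map and paths of layer $j$. Apply Theorem 2.1(b) to $\bar\ell=\sum_jp_j\ell_j$ with $\Delta=1/16$. After an expected constant number of trials we have a partition into *regions*, of cost $O(\log h)\,\pi(V)$.

Fix a node $z_X$ in each region $X$. For $v\in X$, evaluating each $\ell_j$ along a shortest $\bar\ell$-path shows that $\sum_jp_jd_j(v,z_X)\le1/16$. Define
$$a_j(v)=\begin{cases}r_j(v)&\text{if }d_j(v,z_X)\le1,\\ \bot&\text{otherwise.}\end{cases}$$
Each $a_j$ takes at most $q+1$ values on a region. By Markov's inequality,
$$\Pr_j[a_j(v)=\bot]\le1/16\qquad\text{for every }v. \tag{3}$$

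Let $S$ be a subset of a region. The network $N(S)$ consists of $G[S]$ together with a new *hub* node $(j,a)$ for each value $a\ne\bot$ of $a_j$ on $S$. Whenever $a_j(v)\neq\bot$, we join $v$ to $(j,a_j(v))$ by an edge of capacity $p_j\pi(v)$.

If $\pi(S)>0$, draw $v\in S$ in proportion to $\pi$, draw $j$ independently from $(p_j)$, and put $R=(j,a_j(v))$. We call $R$ *void* if $a_j(v)=\bot$. Otherwise $R$ is a hub. Our potential is
$$\Phi(S)=\pi(S)\,H(R\mid j)\ \le\ \pi(S)\ln(q+1),$$
with $\Phi(S)=0$ when $\pi(S)=0$.

For a partition $\mathcal Q$ of $S$, let $Q(v)$ be the part containing $v$. Since $Q(v)$ is independent of $j$, and $R$ determines $j$,
$$\Phi(S)-\sum_{Q\in\mathcal Q}\Phi(Q)=\pi(S)\,I(Q(v);R\mid j)=\pi(S)\,I(Q(v);R). \tag{4}$$

### 4.2 A Random Reassignment

Fix $S$ with $\pi(S)>0$. Let $d$ be a pseudometric on the nodes of $N(S)$ such that
$$\sum_{e\in E(G[S])}c(e)d(e)\le\mu\,\pi(S),\qquad \mathbb E\big[d(v,R)\,\mathbf 1_{R\text{ is a hub}}\big]\le\mu. \tag{5}$$
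An *assignment* is a map $f$ from $S$ to the nodes of $N(S)$. We write $\mathrm{err}(f)=\mathbb E\,d(v,f(v))$ and $H(f)=H(f(v))$. We write $\mathrm{cut}(f)$ for the capacity of the edges of $G[S]$ whose ends have different images.

**LEMMA 4.2.** *Given an assignment $f$ and $\lambda>0$, one can find in expected polynomial time an assignment $f'$ such that*

(a) $\mathrm{cut}(f')\le8\lambda\mu\,\pi(S)$;

(b) $\mathrm{err}(f')\le\mathrm{err}(f)+4(H(f)+1)/\lambda$;

(c) $I(f'(v);R)\ge\frac{15}{16}H(f')-520\lambda\mu-\frac1{16}$.

PROOF. Let $\nu$ be the law of $f(v)$. For each $u$ in its support, draw an independent exponential variable $\xi_u$ of mean 1. The *score* of $u$ at a node $x$ of $N(S)$ is
$$\sigma_x(u)=\xi_u\,e^{\lambda d(x,u)}/\nu(u).$$
For $x\in S$, let $f'(x)$ be the $u$ of least score. After a common rescaling, the scores at $x$ are independent exponentials whose rates $\theta_x(u)$ sum to 1 and are proportional to $\nu(u)e^{-\lambda d(x,u)}$. We bound the expectations over $\xi$ of three nonnegative quantities.

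*The cut.* Let $x,y\in S$ and $\kappa=e^{2\lambda d(x,y)}$. If $u$ beats every other score at $x$ by a factor $\kappa$, it also wins at $y$. Writing $\theta=\theta_x(u)$, this event has probability $\theta/(\theta+\kappa(1-\theta))\ge\theta/\kappa$. Summing over $u$ gives
$$\Pr[f'(x)\ne f'(y)]\le1-1/\kappa\le2\lambda d(x,y).$$
By (5), the expected cut is at most $2\lambda\mu\,\pi(S)$.

*The added error.* Fix $x$ with $\pi(x)>0$. For $\tau\ge0$,
$$\Pr\big[d(x,f'(x))\ge d(x,f(x))+\tau\big]\ \le\ \min\{1,\ e^{-\lambda\tau}/\nu(f(x))\}.$$
The integral over $\tau$ is $(1+\ln(1/\nu(f(x))))/\lambda$. Hence $\mathbb E_v\max\{0,\,d(v,f'(v))-d(v,f(v))\}$ has expectation at most $(H(f)+1)/\lambda$.

*Prediction from the hub.* For a hub $y$, let $g_y$ be the distribution with $g_y(u)$ proportional to $\sigma_y(u)^{-65}$. Put
$$\Gamma=\mathbb E_{v,j}\Big[\mathbf 1_{R\text{ is a hub}}\,\ln\frac1{g_R(f'(v))}\Big].$$
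Fix $x\in S$ and a hub $y$, and let $u^*=f'(x)$. Comparing the scores at $x$ and at $y$ gives
$$\ln\frac1{g_y(u^*)}=\ln\sum_u\Big(\frac{\sigma_y(u^*)}{\sigma_y(u)}\Big)^{65}\le130\lambda d(x,y)+\sum_{u\ne u^*}\Big(\frac{\sigma_x(u^*)}{\sigma_x(u)}\Big)^{65}.$$
Condition on $u^*$ and on its rescaled score $m$. By memorylessness, the rescaled score of any other $u$ is $m$ plus an exponential of rate $\theta_x(u)$. Its term in the last sum has expectation at most
$$\theta_x(u)\int_0^\infty\Big(\frac m{m+z}\Big)^{65}dz=\frac{\theta_x(u)\,m}{64}.$$
Since $m$ has mean 1, (5) gives $\mathbb E\,\Gamma\le130\lambda\mu+1/64$.

By Markov's inequality, with probability at least $1/4$ all three quantities are at most four times these bounds. Repeat the experiment until this happens. Then (a) and (b) hold.

For (c), let $\nu'$ be the law of $f'(v)$. Bound $H(f'(v)\mid R)$ by cross-entropy, using $g_R$ when $R$ is a hub and $\nu'$ when $R$ is void. Because (3) holds for every node separately, the void case contributes at most $H(f')/16$. Thus $H(f'(v)\mid R)\le\Gamma+H(f')/16$, which gives (c). □

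### 4.3 Paying for Cuts with Information

**LEMMA 4.3.** *Let $S$ be a subset of a region with $\pi(S)>0$. In expected polynomial time one can either certify that $\pi|_S$ is $(1/L)$-linked in $N(S)$, or find a partition $\mathcal Q$ of $S$ with at least two parts whose cost in $G[S]$ is at most $\pi(S)\,I(Q(v);R)$.*

PROOF. Apply Lemma 2.2 to $N(S)$, giving the hubs weight zero. Outcome (i) is the required certificate.

*Outcome (ii).* We obtain a set $Y$ of nodes of $N(S)$ with $y=\Pr[v\in Y]\in(0,\frac12]$ and boundary capacity at most $\mu y\,\pi(S)\le y\,\pi(S)/32$. Let $\mathcal Q=\{S\cap Y,\ S\setminus Y\}$.

By the choice of the hub capacities, the probability that $R$ is a hub and exactly one of $v,R$ lies in $Y$ is at most $y/32$. Together with (3), this gives
$$\Pr[v\in Y,\ R\in Y]\ge\tfrac{15}{16}y-\tfrac1{32}y\ge0.9y,\qquad \Pr[R\in Y]\le\tfrac{33}{32}y\le0.52 .$$
Hence $I(Q(v);R)\ge(\sqrt{0.9}-\sqrt{0.52})^2y\ge y/32$, which pays for the cut.

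*Outcome (iii).* Replace $d$ by $\min\{d,1\}$. Then (5) holds, and $\Pr[d(v,z)<1]<1/2$ for every node $z$. If $\mathrm{err}(f)\le1/4$, then for every $z$,
$$\Pr[f(v)=z]\le\Pr[d(v,z)<1]+\Pr[d(v,f(v))=1]<3/4 .$$
Consequently
$$\mathrm{err}(f)\le1/4\quad\Longrightarrow\quad H(f)\ge\ln(4/3)>1/4. \tag{6}$$

Each layer $j$ gives an assignment that sends $x$ to the hub $(j,a_j(x))$, or to one fixed node if $a_j(x)=\bot$. By (3) and (5), the average error of these assignments is at most $\mu+1/16\le1/8$. Choose one, $f_0$, with $\mathrm{err}(f_0)\le1/8$. It has $H(f_0)\le\ln(q+1)$.

Obtain $f_{i+1}$ from $f_i$ by Lemma 4.2 with $\lambda=160J\,H(f_i)$. While $\mathrm{err}(f_i)\le1/4$, (6) gives $H(f_i)+1\le5H(f_i)$, so the step adds at most $1/(8J)$ to the error. Thus $f_0,\dots,f_J$ all have error at most $1/4$ and entropy greater than $1/4$.

Since $2^{-J}\ln(q+1)\le1/4$, the entropy cannot halve at every step. Choose $i<J$ with $H^*:=H(f_{i+1})>H(f_i)/2$. At this step,
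$$\lambda\mu\le320JH^*\cdot\frac{2^{-20}}J<\frac{H^*}{3000}.$$
Let $\mathcal Q$ be the partition into fibers of $f_{i+1}$. It has at least two parts because $H^*>0$. By (a), its cost is at most $H^*\pi(S)/375$. By (c) and $H^*>1/4$,
$$I(Q(v);R)\ \ge\ \Big(\frac{15}{16}-\frac{520}{3000}-\frac14\Big)H^*\ \ge\ \frac{H^*}2 .\qquad\square$$

PROOF OF THEOREM 1.4, PART 1. Starting from the regions, split parts by Lemma 4.3 until every part of positive weight is certified. There are fewer than $n$ splits. By (4), their total cost is at most $\sum_X\Phi(X)\le\pi(V)\ln(q+1)$. Including the cost of the regions, the partition costs $O(\log h)\,\pi(V)$.

Consider a $\pi$-respecting demand with no pair split between parts. Route its restriction to each part $S$ in $N(S)$ with congestion $L$. The graphs $G[S]$ are disjoint, so the flow on their edges has congestion at most $L$ in $G$.

Now identify each hub $(j,a)$ with the node $a$ of $G$, and replace the edge from $v$ to $(j,r_j(v))$ by the path $P_{j,v}$. This edge belongs to only one of the networks, and it carries at most $Lp_j\pi(v)$. By Lemma 4.1, the paths add congestion at most $10L$. The total is $11L$, as claimed at the start of the section. □

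### 4.4 Choosing the Pairs for All-or-Nothing Flow

PROOF OF THEOREM 1.5. We use the grouping technique of [6]. Take a decomposition for $\pi_x$ with shared loss $\rho=O(\log h\log\log h)$, where $\rho\ge1$. Splitting the clusters into their components increases neither the cost nor the shared loss, so assume they are connected. Put $\tau=4\rho/\epsilon$.

Represent each end of an internal pair $i$ by an *item* of weight $x_i$, attached as a new leaf to a spanning tree of its cluster. Root each tree. While a tree has weight more than $3\tau$, take a deepest node whose subtree has weight at least $\tau$. Detach child branches of that node with total weight in $[\tau,2\tau]$, and make their items a *group*. The items left at the end form one more group.

The groups are spanned by edge-disjoint trees and have weight at most $3\tau$. A group has weight at least $\tau$ unless it is the only group in its cluster.

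Choose a maximal family of internal pairs in which no two pairs meet the same group. Each chosen pair shares a group with pairs of total value at most $6\tau$. By (1), at least $\mathrm{OPT}/(12\tau)$ pairs are chosen.

If both ends of a chosen pair lie in one group, route the pair in that group's tree. Otherwise each end spreads its unit along its tree to the items of its group, in proportion to their weights. This puts at most one unit on any edge.

It remains to connect the two resulting distributions of each such pair, which we do by their product demand. An item of weight $x_i$ takes part in at most $x_i/\tau$ of this demand. The combined demand therefore respects $(4/\tau)\pi_x$, and it stays within clusters. It is routable with congestion $4\rho/\tau=\epsilon$. Capacities are positive integers, so the total congestion is at most $1+\epsilon$. □

## 5. CONCLUDING REMARKS

For disjoint clusters in $K_h$-minor-free graphs, our bounds leave a gap between $\Omega(h)$ and $2^{O(h)}$. For shared capacity, the gap is a factor $O(\log\log h)$. The routings in Theorem 1.5 are fractional. We have not shown that edge-disjoint paths admit a $\mathrm{polylog}(h)$ approximation with constant congestion. By Theorem 1.3, such a bound cannot come from routing only the terminals retained by a node-disjoint well-linked decomposition of the input graph.

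## APPENDIX

## A. LOWER BOUNDS

### Disjoint Clusters

Take a complete rooted tree of depth $d$ in which every internal node has $2d^2$ children, and let $N$ be its number of leaves. The graph $G_d$ has the nodes of this tree. Its edges have unit capacity and join each leaf to each of its $d$ proper ancestors. The root-to-leaf paths are the bags of a tree decomposition of width $d$.

**LEMMA A.1.** *Let $\omega$ be a weighting that is at most $d$ on each leaf and zero elsewhere. Let $\mathcal S$ be a family of disjoint connected sets, each with at least two nodes, such that $\omega|_S$ is 1-cut-linked in $G_d[S]$ for every $S\in\mathcal S$. Then $\sum_{S\in\mathcal S}\omega(S)\le2N$.*

PROOF. Edges join only ancestors to descendants. So each $S$ has a top node $x$ that is an ancestor of all its other nodes. For each child $y$ of $x$, let $S_y$ be the part of $S$ in the subtree of $y$. *Mark* one child that maximizes $\omega(S_y)$.

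For an unmarked child we have $\omega(S_y)\le\omega(S\setminus S_y)$, and hence $\omega(S_y)\le c(S_y,S\setminus S_y)$. The edges of this cut join the leaves of $S_y$ to $x$. So $\omega(S_y)$ is at most the number of leaves in $S_y$. Over all $S$, the unmarked children contribute at most $N$.

Distinct sets have distinct tops, so every internal node has at most one marked child. A uniformly random root-to-leaf path therefore meets a marked node with probability at most $d/(2d^2)$. The marked children contribute at most $d\cdot N/(2d)=N/2$. □

PROOF OF THEOREM 1.3. Give every leaf weight $d/4$, and consider a decomposition whose clusters are $\alpha$-cut-linked. We may split the clusters into their components. The cost is at most $dN/4$, so at most $N/4$ leaves are singleton clusters. Lemma A.1 with $\omega=\min\{\alpha,1\}\,\pi$ gives
$$\min\{\alpha,1\}\cdot\frac d4\cdot\frac{3N}4\le2N .$$
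For $d\ge11$ this implies $\alpha\le11/d$.

For the bound on $\gamma_c$, choose for every internal node a perfect matching of the leaves below it. Routing each matched pair through that node gives $dN/2$ edge-disjoint paths. Each leaf belongs to $d$ pairs, and both ends of a retained pair lie in one connected cluster. By Lemma A.1 the retained weight is at most $2N$, so $\gamma_c(G_d)\le4/d$. If the pairs must form a matching, attach a separate pendant terminal for each end. Moving the retained weights back to the leaves preserves cut-linkedness, so the same bound holds. □

### Shared Capacity

PROOF OF THEOREM 1.4, PART 2. We use the expander example of [18], and may assume that $h$ is large. Let $F$ be a bounded-degree graph on $h$ nodes with edge expansion at least an absolute constant $\delta>0$. Realize $F$ as a minor of $G$.

Put weight $\delta/4$ on one node of each branch set. Give capacity greater than $\delta h$ to the edges inside branch sets, capacity 1 to one edge representing each edge of $F$, and capacity 0 to all other edges.

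A decomposition costs at most $\delta h/4$, so it splits no branch set. If every cluster held at most $h/2$ branch sets, expansion would force a cost of at least $\delta h/2$. Hence some cluster holds more than $h/2$ of them.

The uniform demand on the weighted nodes of this cluster, scaled to respect $\pi$, has total amount $\Omega(h)$. Since $F$ has bounded degree, its pairs are at average distance $\Omega(\log h)$ in $F$. There are only $O(h)$ unit edges, so one of them has congestion $\Omega(\log h)$. □
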